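\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\Law}{\operatorname{Law}}

\title{Jumps and a sharp speed limit in mean field control with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We describe the minimizers of the mean field control problem with stopping introduced by Cardaliaguet, Jackson and Souganidis, for regular data and a penalty that is uniformly decreasing in the population. In any dimension, a minimizer removes mass in only two ways: by jumps, and at a bounded rate through a Lebesgue null set. The rate obeys a speed limit with a universal constant $\gamma\in(0.3,0.5)$, defined by a stopping problem on the line. No regularity of the minimizer or of its free boundary is assumed. In a model with interaction through the total mass and a smooth free boundary, the speed limit is the exact threshold for continuous removal to be stable against small jumps. Examples show that $\gamma$ is optimal. Above the threshold, their minimizers jump at interior times, and their $N$-particle planners remove order $N$ particles at once.
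\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In \cite{CJS}, Cardaliaguet, Jackson and Souganidis consider a planner who steers $N$ particles and may remove any of them for a penalty. They identify the limit of the value as that of a control problem for a Fokker--Planck equation with jumps. We ask when optimal flows do jump, and how they remove mass when they do not.

\subsection*{Statement of the problem}
Fix $T>0$ and a sub-probability measure $m_0$ on $\T^d$. A triple $(m,\alpha,\mu)$ is \emph{admissible} if $m$ is a c\`adl\`ag path of sub-probability measures, $\iint|\alpha|^2dm_tdt<\infty$, $\mu$ is a non-negative measure on $[0,T]\times\T^d$, and, weakly,
\[
\partial_tm-\Delta m+\operatorname{div}(\alpha m)=-\mu,\qquad m_{0-}=m_0 .
\]
The symbol $m_0$ always denotes this initial datum. The problem of \cite{CJS} is to minimize
\begin{equation}\label{J}
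J=\int_0^T\!\!\int L(x,\alpha,m_t)\,dm_t\,dt+\int\Psi(x,m_{t-})\,d\mu(t,x)+G(m_T).
\end{equation}
We write $|m|$ for the mass of $m$, $\bar\mu$ for the time marginal of $\mu$, and $a_t=\bar\mu(\{t\})$ for the size of the jump at time $t$. We also set
\[
H(x,p,m)=\sup_a\{-a\cdot p-L(x,a,m)\},\qquad k=-\frac{\delta\Psi}{\delta m},\qquad k_t(x,y)=k(x,m_{t-},y).
\]

The structural hypothesis of \cite{CJS} is $k\ge0$. We study the strict case $k\geq\kappa>0$, in which particles pay less when they leave together. Suppose that mass leaves at rate $j$, and that keeping a particle costs $f$ per unit time. Grouping the removals of a period of length $h$ saves about $kj^2h^2/2$ and costs a multiple of $fjh^2$. These have the same order, so the outcome should depend on the ratio $kj/f$. Our goal is to find its critical value.

\subsection*{The waiting cost and the critical constant}
Suppose that the part of $\mu$ away from the jump times has the form $\mu_t(dx)dt$. Let $F_t(x)=\int\frac{\delta L}{\delta m}(y,\alpha(t,y),m_t,x)\,m_t(dy)$. The marginal cost of keeping a particle at $x$ is
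\begin{equation}\label{f}
\begin{split}
f_t(x)={}&\Delta_x\Psi(x,m_t)-H(x,D_x\Psi(x,m_t),m_t)+F_t(x)\\
&-\int(\Delta_y+\alpha(t,y)\cdot D_y)k_t(x,y)\,m_t(dy)+\int\big(k_t(x,y)-k_t(y,x)\big)\mu_t(dy).
\end{split}
\end{equation}

Let $q(r)=\frac12r_+^2$, and let $R$ be a Brownian motion on $\R$ with generator $\partial_r^2$, started at $0$. Define
\begin{equation}\label{gamma}
\frac1\gamma=1+2\int_0^\infty\sup_{\theta\le s}\E\big[(q(R_s)\vee1)1_{\theta=s}-\theta\big]\,ds,
\end{equation}
where $\theta$ ranges over stopping times. We will see that $2<1/\gamma\le2+\sqrt{\pi/2}$.

\subsection*{The main results}
The assumptions \eqref{AL}--\eqref{AG} are listed in Section \ref{s.prelim}. They consist of $k\ge\kappa>0$, convexity and quadratic growth of $L$ in the velocity, and regularity of the data. No convexity in $m$ is required.

\begin{theorem}\label{t.structure}
Assume \eqref{AL}--\eqref{AG}. There is a constant $C$, depending only on the data, such that every minimizer satisfies $|\alpha|\le C$, $m_tdt$-a.e., and
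\begin{equation}\label{sbv}
\bar\mu(I)\le\max_{t\in I}a_t+C|I|\quad\text{for every closed interval }I\subset[0,T].
\end{equation}
Consequently,
\[
\mu=\mu_t(dx)dt+\sum_t\delta_t\otimes(m_{t-}-m_t)\quad\text{with}\quad|\mu_t|\le C.
\]
Moreover, $\mu_t(dx)dt$ is singular with respect to the Lebesgue measure of $[0,T]\times\T^d$.
\end{theorem}

Thus the total mass has no Cantor part, and no part of an optimal removal comes from a killing rate $\beta m$. The central result is the following bound on the continuous part.

\begin{theorem}\label{t.limit}
Assume \eqref{AL}--\eqref{AG}. For every minimizer and a.e.\ $t$, we have $f_t>0$ $\mu_t$-a.e., and
\begin{equation}\label{limit}
\iint k_t(x,y)\zeta(x)\zeta(y)\,\mu_t(dx)\mu_t(dy)\le\gamma\int f_t\,\zeta^2\,d\mu_t
\end{equation}
for $\zeta\equiv1$. If $k_t$ is symmetric, \eqref{limit} holds for all bounded Borel $\zeta\ge0$.
\end{theorem}

Inequality \eqref{limit} plays the role of a Weierstrass condition. To prove it, we insert a small jump of optimal shape into the minimizer. The main difficulty is that the adjoint obstacle problem has a source which is only a measure in time, with possibly dense atoms. The classical regularity theory therefore does not apply to its free boundary.

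We obtain the geometry we need from optimality. If much mass were close to the obstacle and about to leave, it would pay to remove that mass at once. This bounds the expected number of approaches to the free boundary that a particle makes shortly before it leaves. Two successive blow-ups then show that the boundary looks flat where the particle is removed.

For the converse we consider the data
\begin{equation}\label{model}
L=L(x,a),\qquad\Psi(x,m)=\psi(x)-\kappa|m|,\qquad G(m)=\int g\,dm-\frac\kappa2|m|^2 .
\end{equation}
Let $J^0$ be the cost for $\kappa=0$, which is that of a one-particle problem of control and stopping. The chain rule for $|m_t|^2$ gives
\begin{equation}\label{split}
J=J^0-\frac\kappa2|m_0|^2-\frac\kappa2\sum_ta_t^2 .
\end{equation}
Here \eqref{f} reduces to $f=\Delta\psi-H(x,D\psi)$. Suppose that the one-particle problem has a smooth free boundary, in the sense of \eqref{AC} below. Removing each particle when it reaches this boundary gives a triple without jumps, which we call \emph{classical}. For this triple, set $A(t)=\int f^{-1}d\mu_t$.

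\begin{theorem}\label{t.converse}
Assume \eqref{model} and \eqref{AC}, with $\kappa>0$.

(i) If $\kappa\max A<\gamma$, there is $\eta>0$ such that the classical triple minimizes $J$ among the triples with $\sup_ta_t\le\eta$. Any such triple which has a jump costs strictly more.

(ii) If $\kappa\max A>\gamma$, then for every $\eta>0$ some triple with $\sup_ta_t\le\eta$ costs less than the classical one. Every minimizer of $J$ has a jump.
\end{theorem}

Part (i) must exclude all patterns of small jumps, while \eqref{gamma} involves a single one. The key is Proposition \ref{p.subadd}: on the line, jumps at different times do not reinforce each other.

The last result exhibits the transition for global minimizers and for the particle system. In the $N$-particle problem of \cite{CJS}, the planner chooses the drifts and the removal times $\tau^i$ of at most $N$ particles of mass $1/N$, driven by independent Brownian motions. The objective is the expectation of \eqref{J} along the empirical measure. Let
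\[
b_N=\E\Big[\max_{t\le T}\tfrac1N\#\{i:\tau^i=t\}\Big].
\]

\begin{theorem}\label{t.example}
For every $d\geq1$ and $\eps\in(0,\gamma/2)$, there are $T$, $m_0$ and data $L,\psi,g$ in \eqref{model} with the following properties. Here $b_N$ is computed along any $o(1)$-optimal $N$-particle controls whose initial empirical measures tend to $m_0$.

(i) If $0<\kappa\le\gamma-\eps$, no minimizer has a jump, and $b_N\to0$.

(ii) If $\gamma<\kappa\le1$, every minimizer jumps at some time in $(0,T)$, and $\liminf b_N>0$.

\noindent Moreover, in every dimension, Theorem \ref{t.limit} fails if $\gamma$ is replaced by a smaller constant.
\end{theorem}

We do not know a closed form for $\gamma$, and we do not prove that the number of jumps is finite.

\subsection*{Related literature}
The closest work is \cite{CJS}, which continues \cite{CJSa}. It proves the existence of minimizers, a comparison principle and the convergence of the values. It also obtains optimality conditions for a regularized problem, and from them one minimizer with bounded drift. We use its existence and convergence results in Theorem \ref{t.example}. Without stopping, sharp rates of convergence for Lipschitz costs are obtained in \cite{Mun}.

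Talbi, Touzi and Zhang \cite{TTZ} characterize optimal mean field stopping rules when the value function is smooth, and emphasize the need for randomization; see \cite{BEH} for a recent variant of their model. Mixed solutions are also central in mean field games of stopping \cite{Ber,BDT}. Linearizing a mean field control problem at a minimizer is standard; see \cite{BC}, and \cite{ACF} for singular controls. We know of no earlier structure theorem or jump criterion for \eqref{J}.

Each of the two competing effects has a finite-dimensional precedent. The pricing of jumps matters in singular control with state-dependent yields \cite{Alv}, and restricting a stopping problem to a grid of dates costs first order in the mesh \cite{DW}. Our blow-up argument relies on the theory of the parabolic obstacle problem in \cite{Wei,CPS}. Proposition \ref{p.subadd} combines a gradient bound of Modica type \cite{Mod} with a comparison of translated profiles, in the spirit of the steepness arguments used for fronts \cite{Bra}.

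\subsection*{Organization of the paper}
Section \ref{s.prelim} contains the assumptions and a probabilistic representation. Section \ref{s.opt} derives the optimality conditions, and Section \ref{s.line} treats the problem on the line. Theorems \ref{t.structure} and \ref{t.limit} are proved in Section \ref{s.limit}, and Theorems \ref{t.converse} and \ref{t.example} in Section \ref{s.threshold}. The Appendix contains the gradient bound.

\section{Notation, preliminaries, and assumptions}\label{s.prelim}

\subsection*{Notation}
All Brownian motions have generator $\Delta$, and $P_s=e^{s\Delta}$. Sub-probability measures carry the bounded Lipschitz distance, and $\delta/\delta m$ is the linear derivative. We write $\Law(X;\cE)$ for the measure $\PP(X\in\cdot,\ \cE)$. Constants $C$ may change from line to line.

\subsection*{Standing assumptions}
We assume that
\begin{equation}\label{AL}
\left\{\begin{array}{l}
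L\text{ and }\frac{\delta L}{\delta m}\text{ are continuous, and $L$ is convex in $a$},\\[1mm]
C^{-1}|a|^2-C\le L\le C(1+|a|^2),\quad|L(x,a,m)-L(y,a,m)|\le C(1+|a|)|x-y|,\\[1mm]
\|\frac{\delta L}{\delta m}(x,a,m,\cdot)\|_{W^{1,\infty}}\le C(1+|a|^2),\\[1mm]
\frac{\delta L}{\delta m}\text{ is Lipschitz in $m$, uniformly for bounded $a$},
\end{array}\right.
\end{equation}
\begin{equation}\label{APsi}
\left\{\begin{array}{l}
\Psi,\ D_x\Psi,\ D_x^2\Psi,\ D_yk\text{ and }D_y^2k\text{ are continuous},\\
k\text{ is Lipschitz in }(x,m,y),\text{ and }k\ge\kappa>0,
\end{array}\right.
\end{equation}
\begin{equation}\label{AG}
\tfrac{\delta G}{\delta m}\text{ exists and is Lipschitz in }(m,x).
\end{equation}

For the data \eqref{model}, let $u(t,x)$ be the value of the one-particle problem, and let $w=\psi-u$. The hypothesis of Theorem \ref{t.converse} is
\begin{equation}\label{AC}
\left\{\begin{array}{l}
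\eqref{AL}\text{ holds, $H$ and $\psi$ are smooth, $C^{-1}I\le D^2_{pp}H\le CI$, and $g$ is Lipschitz};\\
\Omega:=\{w>0\}=\{r>0\}\text{ for a smooth $r$ on }[0,T]\times\T^d,\\
\qquad\text{with $|Dr|\le1$ everywhere and $|Dr|=1$ near }\{r=0\};\\
w\text{ is smooth in }\overline\Omega,\ Dw=0\text{ on }\{r=0\},\text{ and }f>0\text{ on }\{r\le0\};\\
m_0\text{ has a density, smooth on }\{r(0,\cdot)\ge0\}\text{ and zero on }\{r(0,\cdot)\le0\}.
\end{array}\right.
\end{equation}
The classical triple has $\alpha=-D_pH(x,Du)$, and its density $m$ solves the Dirichlet problem in $\Omega$. By parabolic regularity, $m$ and $Dm$ are continuous in $\overline\Omega$. Hence $\mu_t=|Dm|\,dS$ on $\{r(t,\cdot)=0\}$, and $A$ is continuous. By verification, this triple minimizes $J^0$, and $\min J^0=\int u(0,\cdot)\,dm_0$.

\subsection*{Strategies}
We assume $m_0\ne0$ and give $\PP$ the total mass $|m_0|$. A \emph{strategy} consists of a filtered space with a Brownian motion $B$, a square integrable progressive drift $\beta$, a process $dX=\beta\,dt+dB$ with $X_0\sim m_0$, and a stopping time $\theta\in[0,T]\cup\{\infty\}$. It induces the measures
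\[
m_t=\Law(X_t;\theta>t),\qquad\mu=\Law((\theta,X_\theta);\theta\le T).
\]
Its cost is \eqref{J}, with the first term replaced by $\E\int_0^{\theta\wedge T}L(X_t,\beta_t,m_t)dt$. By It\^o's formula and Jensen's inequality, $\alpha(t,x)=\E[\beta_t\,|\,X_t=x,\theta>t]$ gives an admissible triple whose cost is no larger.

\begin{lemma}\label{l.rep}
Every admissible triple is induced by a strategy with $\beta_t=\alpha(t,X_t)$ until the removal time. If $\alpha$ is bounded, the filtration can be chosen so that all martingales are continuous.
\end{lemma}

\begin{proof}
The measures $\hat m_t=\delta_t\otimes m_t+\mu|_{[0,t]\times\T^d}$, in the variables $(z,x)$, have constant mass. They form a weakly continuous solution of the Fokker--Planck equation with generator $1_{z\ge t}(\partial_z+\Delta_x+\alpha(t,x)\cdot D_x)$, whose coefficients are integrable against $\hat m_tdt$. By the superposition principle \cite[Theorem 2.5]{Tre}, they are the marginals of a solution $(z_t,X_t)$ of the martingale problem.

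Since $z_t=\int_0^t1_{z_s\ge s}ds$, we have $z_t=t\wedge\theta$ for a stopping time $\theta\le T$, and $(\theta,X_\theta)$ has law $\delta_T\otimes m_T+\mu$. On $\{\theta=T\}$, a coin toss depending on $X_T$ separates these two parts. We set $\theta=\infty$ on the first.

If $\alpha$ is bounded, continue $X$ after $\theta$ by the same equation. Then $X$ is adapted to $(X_0,B)$ by \cite{Ver}. So is $\PP(\theta\le t\,|\,X_0,B)$, because $B$ is a Brownian motion for the whole filtration. Replace $\theta$ by the first time at which this non-decreasing process reaches an independent uniform variable $\upsilon$. The law of $(X,B,\theta)$ is unchanged, and we may use the augmented filtration of $(X_0,\upsilon,B)$.
\end{proof}

\section{The optimality conditions}\label{s.opt}

Here and in Section \ref{s.limit} we assume \eqref{AL}--\eqref{AG}. We fix a minimizer, represented by a strategy with removal time $\tau$.

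\subsection*{The linearized problem}
Let $\Gamma=\Psi(\cdot,m_{T-})-\frac{\delta G}{\delta m}(m_T,\cdot)$. For any strategy, with $m$ and $\mu$ frozen at the minimizer, define
\[
\begin{split}
c(s,s')={}&\int_s^{s'}\big(L(X_t,\beta_t,m_t)+F_t(X_t)\big)dt-\int_{(s,s']\times\T^d}k_t(y,X_t)\,\mu(dt,dy)\\
&+\Psi(X_{s'},m_{s'-})-\Psi(X_s,m_{s-}),\\
\ell={}&c(0,\theta\wedge T)-\Gamma(X_T)1_{\theta=\infty}.
\end{split}
\]

\begin{lemma}\label{l.first}
The optimal strategy minimizes $\E\ell$. Moreover, $|\alpha|\le C_0$ holds $m_tdt$-a.e., and \eqref{sbv} holds.
\end{lemma}

\begin{proof}
Follow another strategy with probability $\eps$, and differentiate the cost at $\eps=0$. The derivative is the difference of the two values of $\E\ell$, which proves the first claim.

The energy of the minimizer is bounded in terms of the data, so $\int\|F_t\|_{W^{1,\infty}}dt\le C$. Write $\alpha_t=\alpha(t,X_t)1_{t<\tau}$. Comparison with removal at time $t$, on an arbitrary event of $\cF_t$, gives $\E[\int_t^T|\alpha_s|^2ds\,|\,\cF_t]\le C$. Now keep $B$ and $\tau$, and use the drift $\alpha_t1_{|\alpha_t|\le C_0}$. The position at time $t$ moves by at most $\int_0^t|\alpha_s|1_{|\alpha_s|>C_0}ds$. By \eqref{AL} and Fubini's theorem,
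\[
0\le\E\int_0^T1_{|\alpha_s|>C_0}\Big(C-C^{-1}|\alpha_s|^2+C|\alpha_s|\,\E\Big[1+\int_s^T|\alpha_t|dt\,\Big|\,\cF_s\Big]\Big)ds .
\]
For large $C_0$, this forces $|\alpha|\le C_0$.

Let $I=[s,s']$ and $p=\bar\mu(I)$. Postpone to $s'$ all removals that occur in $I$, using zero drift in the meantime. The new flow $m'$ agrees with $m$ from time $s'$ on, and the running cost changes by $O(p|I|)$. Since $m'$ loses no mass in $[s,s')$, \eqref{APsi} gives, for $t\in I$,
\[
\Psi(x,m'_{t-})=\Psi(x,m_{s-})+O(|I|),\qquad\Psi(x,m_{t-})\ge\Psi(x,m'_{t-})+\kappa\bar\mu([s,t)).
\]
By It\^o's formula, the penalty now paid at $s'$ is $\E[\Psi(X_\tau,m_{s-});\tau\in I]+O(p|I|)$. Optimality yields
\[
\frac\kappa2\Big(p^2-\sum_{t\in I}a_t^2\Big)=\kappa\int_I\bar\mu([s,t))\,\bar\mu(dt)\le Cp|I| .
\]
Since $\sum_Ia_t^2\le p\max_Ia_t$, this is \eqref{sbv}.
\end{proof}

In particular, the non-atomic part of $\bar\mu$ has a bounded density, so $\mu_t$ and $f_t$ are defined. From now on we use the filtration of Lemma \ref{l.rep}, and all drifts are bounded by $C_0$. We enlarge $C_0$ so that it also bounds the minimizers of $a\mapsto L(x,a,m)+a\cdot D_x\Psi(x,m)$. Set $\omega=dt+\bar\mu$ and
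\[
w(t,x)=\sup\E\big[\Gamma(X_T)1_{\theta=\infty}-c(t,\theta\wedge T)\,\big|\,X_t=x\big]\ge0,\qquad Y_t=w(t,X_t).
\]
The supremum is over strategies starting at time $t$, and $Y$ is evaluated along the optimal strategy.

For fixed $(\beta,\theta)$, the payoff is bounded and Lipschitz in $x$, so the same is true of $w$. The dynamic programming principle reads
\begin{equation}\label{dpp}
w(t,x)=\sup\E\big[w(t',X_{t'})1_{\theta\ge t'}-c(t,\theta\wedge t')\,\big|\,X_t=x\big],\qquad t\le t'\le T .
\end{equation}
It\^o's formula and \eqref{APsi} bound the expectation of $c$ here by $C\omega([t,t'])$ in absolute value. Since $w$ is non-negative and Lipschitz in $x$, we deduce
\begin{equation}\label{caloric}
\|w(t,\cdot)-P_{t'-t}w(t',\cdot)\|_\infty\le C\omega([t,t']).
\end{equation}
In particular, $w$ is continuous at the times $t$ with $a_t=0$.

\begin{lemma}\label{l.contact}
For each $t$, we have $Y_t=\E[\Gamma(X_T)1_{\tau=\infty}-c(t,\tau\wedge T)\,|\,\cF_t]$ on $\{\tau\ge t\}$. Moreover, $Y_\tau=0$ on $\{\tau<T\}$.
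\end{lemma}

\begin{proof}
The inequality $\geq$ is the definition of $w$. If it were strict with positive probability, a nearly optimal continuation for $w$ would lower $\E\ell$. The identity gives $Y_t=0$ a.s.\ on $\{\tau=t\}$, which settles the countably many jump times. It also shows that $Y_t1_{t\le\tau}-c(0,t\wedge\tau)$ agrees at rational times with the continuous martingale $-\E[\ell\,|\,\cF_t]$. If $a_\tau=0$, both $Y$ and $c(0,\cdot)$ are continuous at $\tau$, and hence $Y_\tau=0$.
\end{proof}

\subsection*{The second variation}
Consider a competitor, marked by primes, which agrees with the optimal strategy before a deterministic time $t_*$, and at all times outside an event $\cE$. Let
\[
n_t=\PP(\cE,\tau\vee\tau'\ge t)1_{t>t_*},\qquad Q=\iint k_t(x,y)\,(m'_{t-}-m_{t-})(dy)\,(\mu'-\mu)(dt,dx).
\]
The total variation of $m'_{t-}-m_{t-}$ is at most $2n_t$, and that of $m'_T-m_T$ is at most $2n_\infty$. Expanding $L$, $\Psi$ and $G$ to first order in $m$, we get
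\begin{equation}\label{second}
0\le J'-J\le\E[\ell'-\ell]-Q+C\int n_t^2\,(\omega+\bar\mu')(dt)+Cn_\infty^2 .
\end{equation}

\begin{lemma}\label{l.occ}
There are $\delta,C>0$ with the following property. Let $I=(t_0,t_1]\subset(0,T)$ satisfy $\omega(I)\le\delta$, and let $Z_t=\PP(\tau>t_1\,|\,\cF_t)$. Then
\begin{equation}\label{occ}
\PP(\tau>t,\ Z_t\le\delta,\ Y_t\le\lambda)\le C\lambda\qquad\text{for all }t\in I,\ \lambda>0 .
\end{equation}
\end{lemma}

\begin{proof}
Call this event $\cE$ and its probability $p$. On $\cE$, remove the particle at time $t_*=t$. By Lemma \ref{l.contact}, $\E[\ell'-\ell]\le\lambda p$. We have $n_s\le p$ on $I$, $n_s\le\delta p$ after $t_1$, and $\mu'\le\mu$ after $t$. So the last two terms of \eqref{second} are at most $C\delta p^2$. With a tilde denoting an independent copy,
\[
Q=\E\tilde\E\big[1_\cE1_{\tilde\cE}\,k_\tau(X_\tau,\tilde X_\tau)1_{\tau\le\tilde\tau\wedge T}\big]\ge\tfrac\kappa2(1-\delta)^2p^2 .
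\]
For small $\delta$, we conclude that $\kappa p^2/4\le\lambda p$.
\end{proof}

Call $t\in(0,T)$ \emph{regular} if, for intervals $I$ with endpoint $t$ and $|I|\to0$,
\begin{equation}\label{regular}
\frac{\mu(I\times\cdot)}{|I|}\rightharpoonup\mu_t,\qquad\frac1{|I|}\int_I\alpha m_s\,ds\rightharpoonup\alpha m_t,\qquad\frac1{|I|}\int_IF_s\,ds\to F_t\ \text{ uniformly}.
\end{equation}
Almost every time is regular, by Lebesgue's differentiation theorem.

\begin{lemma}\label{l.wait}
Let $t$ be regular and $K\geq1$. For any drift bounded by $C_0$ and stopping times $\theta\le\theta'$ in $[t-Kh,t+Kh]$,
\begin{equation}\label{wait}
\E[c(\theta,\theta')\,|\,\cF_\theta]\ge f_t(X_\theta)\,\E[\theta'-\theta\,|\,\cF_\theta]-o(h).
\end{equation}
Equality holds up to $o(h)$ for the \emph{waiting drift}, which is a constant minimizer of $L(X_\theta,a,m_t)+a\cdot D_x\Psi(X_\theta,m_t)$. The error depends only on the data, $K$ and the rates in \eqref{regular}. Moreover, $f_t>0$ $\mu_t$-a.e.
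\end{lemma}

\begin{proof}
The functions $k(x,m,\cdot)$ form a compact subset of $C^2$. So the equation for $m$ and \eqref{regular} give $\Psi(x,m_{s-})=\Psi(x,m_t)+(s-t)\dot\Psi(x)+o(h)$, uniformly in $x$ and in $|s-t|\le Kh$, where
\[
\dot\Psi(x)=\int k_t(x,y)\,\mu_t(dy)-\int(\Delta_y+\alpha\cdot D_y)k_t(x,y)\,m_t(dy).
\]
Insert this in $c$, apply It\^o's formula to $\Psi(\cdot,m_t)$, and use \eqref{regular} in the terms containing $F$ and $\mu$. Freezing the coefficients at $X_\theta$ costs $o(h)$. This proves \eqref{wait} and the case of equality.

Next, let $\zeta:\T^d\to[0,1]$ be continuous. If $\tau\in[t-h,t]$, then with probability $\zeta(X_\tau)$ postpone the removal to $t$, using the waiting drift. We find
\[
\E[\ell'-\ell]=\frac{h^2}2\int f_t\zeta\,d\mu_t+o(h^2),\qquad Q=\Big(h^2-\frac{h^2}2\Big)\iint k_t(x,y)\zeta(x)\zeta(y)\,d\mu_td\mu_t+o(h^2).
\]
The remainder in \eqref{second} is $O(h^3)$, so $\kappa(\int\zeta\,d\mu_t)^2\le\int f_t\zeta\,d\mu_t$. It remains to let $\zeta\to1_{\{f_t\le0\}}$.
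\end{proof}

\section{The problem on the line}\label{s.line}

For continuous $\phi\ge0$ of quadratic growth, let
\[
S_s\phi(r)=\sup_{\theta\le s}\E\big[\phi(R_s)1_{\theta=s}-\theta\,\big|\,R_0=r\big].
\]
We use three classical facts of optimal stopping. The family $(S_s)$ is an order-preserving semigroup. The function $W=S_s\phi$ solves $\partial_sW=W_{rr}-1_{W>0}$. It is optimal to stop at the first $s'$ with $W(s-s',R_{s'})=0$. Note also that $S_sq=q$.

The function $v_\lambda(s,\cdot)=S_s(q\vee\lambda)-q$ takes values in $[0,\lambda]$. It is the gain from a rebate $\lambda$ offered to the particles that leave exactly at time $s$.

For $R_0=\sqrt2$, let $T_0$ be the first zero of $R$. For $\lambda\in(0,1)$, define the rule $\theta_{s,\lambda}$ as follows. Before time $s$, stop optimally for $S_s(q\vee\lambda)$. At time $s$, stop if $q(R_s)<\lambda$. After time $s$, stop at the next zero of $R$. With $p_\lambda(s)$ the probability that $\theta=\theta_{s,\lambda}$ equals $s$, It\^o's formula gives, for every $s'>s$,
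\begin{equation}\label{loss}
1+\E\big[\theta\wedge s'-q(R_{s'})1_{\theta\ge s'}\big]=\lambda p_\lambda(s)-v_\lambda(s,\sqrt2).
\end{equation}
The variable $\theta_{s,\lambda}-s$ is the entrance time into a fixed space-time set, starting from the point $(-s,\sqrt2)$ outside its closure. By coupling, its law is continuous in $s>0$ in total variation. The same holds for $T_0-s$.

\begin{lemma}\label{l.single}
We have $2<1/\gamma\le2+\sqrt{\pi/2}$, and $\int_0^\infty v_\lambda(s,r)\,r\,dr\le\lambda^2/(2\gamma)$ for all $s,\lambda\geq0$. For $\lambda\in(0,1)$,
\begin{equation}\label{totals}
\int_0^\infty v_\lambda(s,\sqrt2)\,ds=\frac{\lambda^2}{2\gamma},\qquad\int_0^\infty p_\lambda(s)\,ds=\frac\lambda\gamma .
\end{equation}
\end{lemma}

\begin{proof}
The integrand in \eqref{gamma} is $v_1(s,0)$. The choice $\theta=s$ gives $v_1(s,0)>1-s$, and so $1/\gamma>2$.

Let $R_0=0$ and $O_s=\int_0^s1_{R_{s'}<0}\,ds'$. Since $\E\theta=\E[q(R_\theta)+O_\theta]$, we have $v_1(s,0)\le\E(1-q(R_s)-O_s)_+$. By scaling, the measure $\int_0^\infty\Law(q(R_s)+O_s)\,ds$ is a multiple $b$ of the Lebesgue measure on $\R_+$. Testing it against $e^{-z}$ gives $b=\varphi(0)$, where $\varphi$ is the bounded solution of $\varphi''-1_{r<0}\varphi=-e^{-q}$. Here $\varphi'(0)=\int_0^\infty e^{-q}=\sqrt{\pi/2}$, and $\varphi=1+\varphi'(0)e^r$ for $r<0$. Thus $2\int v_1(s,0)ds\le b=1+\sqrt{\pi/2}$.

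A bounded solution $v\geq0$ of the heat equation on the half-line satisfies
\begin{equation}\label{green}
\begin{split}
\int_0^\infty v(s,r)\,r\,dr&=\int_0^\infty v(0,r')\,r'\,dr'+\int_0^sv(s',0)\,ds',\\
\int_0^\infty v(s,r)\,ds&=\int_0^\infty v(0,r')\,(r\wedge r')\,dr'+\int_0^\infty v(s',0)\,ds'.
\end{split}
\end{equation}
This applies to $v_\lambda$, because $S_s(q\vee\lambda)\geq q>0$ for $r>0$. We have $\int_0^\infty(\lambda-q)_+r\,dr=\lambda^2/2$ and $v_\lambda(s,0)=\lambda v_1(s/\lambda,0)$, so both claims about $v_\lambda$ follow.

Finally, using the rule $\theta_{s,\lambda}$ with a rebate $\lambda'$ gives $v_{\lambda'}(s,\sqrt2)\ge v_\lambda(s,\sqrt2)+(\lambda'-\lambda)p_\lambda(s)$. Integrate in $s$, and let $\lambda'\to\lambda$ from both sides.
\end{proof}

Now offer rebates $\lambda_1,\dots,\lambda_n$ at dates $t_1<\dots<t_n$. Define the gain $v(t,r)$ backward in $t\in\R$. It vanishes for $t>t_n$, the function $q+v$ evolves by $S$ between dates and before $t_1$, and
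\[
q+v(t_i,\cdot)=\big(q+v(t_i+,\cdot)\big)\vee\lambda_i .
\]
Let $\mathcal C$ be the class of convex non-decreasing $\phi\ge q$ such that $\phi-q$ is bounded and $\sqrt{2\phi}$ is $1$-Lipschitz. It is stable under $\phi\mapsto\phi\vee\lambda$ and, by Lemma \ref{l.modica}, under $S_s$. Hence $q+v(t,\cdot)\in\mathcal C$. With $\bar\lambda=\max\lambda_i$, we have $0\le v\le\bar\lambda$ and, away from the dates,
\begin{equation}\label{vprop}
\begin{split}
&v_t+v_{rr}=0\quad\text{for }r>0,\\
&v_t+v_{rr}\le1,\quad v_{rr}\ge0,\quad0\le v_r\le(2\bar\lambda)^{1/2}\quad\text{for }r<0 .
\end{split}
\end{equation}

\begin{proposition}\label{p.subadd}
For all $t$ and all $r\ge0$, both $\int_0^\infty v(t,r')\,r'dr'$ and $\int_\R v(t',r)\,dt'$ are at most $\frac1{2\gamma}\sum_i\lambda_i^2$.
\end{proposition}

\begin{proof}
We claim that, for $\phi\in\mathcal C$,
\begin{equation}\label{onestep}
\int_0^\infty\big(S_s(\phi\vee\lambda)-S_s\phi\big)(r)\,r\,dr\le\int_0^\infty v_\lambda(s,r)\,r\,dr .
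\end{equation}
The map $\lambda\mapsto S_s(\phi\vee\lambda)(r)$ is convex and Lipschitz. The optimal rule provides the subgradient
\[
p_\phi(\lambda,r)=\PP\big(S_{s-s'}(\phi\vee\lambda)(R_{s'})>0\text{ for all }s'<s,\ \phi(R_s)<\lambda\ \big|\ R_0=r\big).
\]
This vanishes if $\lambda\le\inf\phi$. Otherwise $\{\phi<\lambda\}=(-\infty,\sqrt{2\lambda}-b)$, with $b\ge0$ because $\phi\ge q$. The Lipschitz bound on $\sqrt{2\phi}$ gives
\[
\phi\vee\lambda\le(q\vee\lambda)(\cdot+b).
\]
Since $S$ preserves order and commutes with translations, $p_\phi(\lambda,r)\le p_q(\lambda,r+b)$. Therefore
\[
\int_0^\infty p_\phi(\lambda,r)\,r\,dr\le\int_0^\infty p_q(\lambda,r+b)(r+b)\,dr\le\int_0^\infty p_q(\lambda,r)\,r\,dr .
\]
Integrating in $\lambda$ proves \eqref{onestep}.

Among the dates $t_i\geq t$, delete the earliest, and repeat. By \eqref{onestep} and Lemma \ref{l.single}, deleting $t_i$ lowers the first integral by at most $\lambda_i^2/(2\gamma)$. This proves the first bound. By \eqref{green} and superposition over the dates, the second integral is at most the limit of the first as $t\to-\infty$.
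\end{proof}

\section{The speed limit}\label{s.limit}

Countably many intervals as in Lemma \ref{l.occ} cover the times in $(0,T)$ without a jump. We fix one of them, $I$, together with its continuous martingale $Z$. Note that $Z_\tau=0$ on $\{\tau\in I\}$.

By the theorems of Egorov and Lusin, almost all of $I$ is covered by countably many compact sets $\Theta$, interior to $I$, on which \eqref{regular} holds uniformly and $t\mapsto f_t\in C(\T^d)$ is continuous. Fix such a $\Theta$, and let $\bar f$ be a continuous extension of $f|_{\Theta\times\T^d}$. Fix $c_0>0$ with $\mu(\bar f=c_0)=0$, and set
\[
D=\{\tau\in\Theta,\ \bar f(\tau,X_\tau)>c_0\},\qquad\hat\mu_t=1_\Theta(t)1_{\{f_t>c_0\}}\,\mu_t .
\]
Thus $\Law((\tau,X_\tau);D)=\hat\mu_t\,dt$. Since $f_t>0$ $\mu_t$-a.e., it suffices to prove the remaining claims for $\hat\mu_t$, and then let $c_0\to0$.

\subsection*{The blow-up limits}
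Let $K_h\to\infty$ as $h\to0$, so slowly that $hK_h\to0$ and the following hold uniformly in $t\in\Theta$:
\begin{itemize}
\item Lemma \ref{l.wait} holds with $K=2K_h$;
\item $\omega(I')\le C|I'|+o(h)$ for all intervals $I'\subset[t-2K_hh,t+2K_hh]$.
\end{itemize}
We also have $\omega([t-b,t+b])\le Cb$ for all $b>0$ and $t\in\Theta$. Constants may now depend on $\Theta$ and $c_0$. Define
\[
\mathcal N_h=\{z=(t,x):\operatorname{dist}(t,\Theta)\le K_hh,\ \bar f(z)>c_0\},\qquad w^{h,z}(s,y)=\frac{w(t+hs,x+\sqrt h\,y)}{h\bar f(z)} .
\]

\begin{lemma}\label{l.compact}
Let $h\to0$ and $z_h\in\mathcal N_h$, with $w^{h,z_h}(0,0)\le2$. Then a subsequence of $w^{h,z_h}$ converges locally uniformly in $[0,\infty)\times\R^d$ to a continuous solution of
\begin{equation}\label{global}
\partial_sW+\Delta W=1_{W>0},\qquad0\le W\le C(1+s+|y|^2).
\end{equation}
\end{lemma}

\begin{proof}
The function $W_h=w^{h,z_h}$ is defined for $s\le s_h$, where $s_h\ge1/(Ch)$, and it is bounded by $C/h$. By \eqref{caloric}, for $0\le s\le s'\le s_h$,
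\begin{equation}\label{cal2}
|W_h(s)-P_{s'-s}W_h(s')|\le C(1+s').
\end{equation}
For bounded $s'$, the right side can be replaced by $C(s'-s)+o(1)$.

Let $M(b)=b^{-2}\sup_{|y|\le b}W_h(0,y)$. For $1\le b^2\le s_h$, put $\phi=P_{b^2}W_h(b^2)$. The Cauchy--Schwarz inequality for the Gaussian kernel gives $\phi(y)^2\le C\phi(0)\phi(2y)$ when $|y|\le b$. By \eqref{cal2}, it follows that $M(b)\le C+C\sqrt{M(2b)}$. Since $M(b)\le C$ for $b^2\ge s_h$, we get $\sup_{b\ge1}M(b)\le C$.

Next, $P_s\le2^{d/2}P_{2s}$ on non-negative functions. Two uses of \eqref{cal2} give $W_h(s,y)\le C(W_h(0,y)+1+s)$ for $2s\le s_h$, and the same bound is trivial for larger $s$. This is the growth estimate.

On $[s'-2\eps,s'-\eps]$, the function $W_h$ is within $C\eps+o(1)$ of $P_{s'-s}W_h(s')$, and these functions are locally equicontinuous. Hence a subsequence has a continuous limit $W$. The rescaled drifts are $O(\sqrt h)$. Passing to the limit in \eqref{dpp} with Lemma \ref{l.wait}, we obtain
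\begin{equation}\label{Wdpp}
W(s,y)=\sup_{\theta\le s'-s}\E\big[W(s',y+B_{s'-s})1_{\theta=s'-s}-\theta\big],
\end{equation}
which implies the equation.
\end{proof}

We say that a function $W$ is \emph{$\eps$-flat} in the direction $e$, where $|e|=1$, if
\[
q(\sqrt2+e\cdot y)-\eps\le W(s,y)\le\tfrac12(\sqrt2+e\cdot y)^2+\eps\qquad\text{for }0\le s\le1/\eps,\ |y|\le1/\eps .
\]

We recall some facts about \eqref{global} from \cite{Wei} and \cite[Sections 5--7 and Theorem II]{CPS}, where time runs in the opposite direction; see also \cite[Theorems 1.2 and 1.7, Remark 3.2]{LM}. Let $(s_0,y_0)\in\partial\{W>0\}$ with $s_0>0$.
\begin{itemize}
\item The Weiss energy at this point is non-decreasing in the scale. It is constant only if $W$ is parabolically $2$-homogeneous about the point in $\{s\ge s_0\}$. Its limits at $0$ and $\infty$ are the energies of the blow-ups and blow-downs, which are non-zero homogeneous solutions.
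\item A non-zero homogeneous solution is either $q(e\cdot y)$, or a polynomial $bs+\frac12\mathsf Ay\cdot y$ with $b\ge0$, $\mathsf A\ge0$ and $b+\operatorname{tr}\mathsf A=1$. All the polynomials have the same energy, which is twice that of $q(e\cdot y)$.
\item If a blow-up is $q(e\cdot y)$, then near the point $\{W>0\}$ is one side of a smooth graph in the direction $e$, and $W$ is smooth up to this graph.
\end{itemize}

\begin{lemma}\label{l.hit}
Let $W$ be a limit as in Lemma \ref{l.compact}, with $W(0,0)\ge1$. Let $s_\eta$ be the first time at which $W(s,B_s)=\eta$. Almost surely on $\{s_0<\infty\}$, for each $\eps>0$, the function
\[
\eta^{-1}W(s_\eta+\eta s,\ B_{s_\eta}+\sqrt\eta\,y)
\]
is $\eps$-flat for all small $\eta$.
\end{lemma}

\begin{proof}
If a blow-up at $(s_0,y_0)=(s_0,B_{s_0})$ is $q(e\cdot y)$, the claim follows by Taylor expansion at the smooth free boundary. Otherwise the energy is maximal at scale $0$, and hence constant. So
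\[
W=b(s-s_0)+\tfrac12\mathsf A(y-y_0)\cdot(y-y_0)\qquad\text{for }s\ge s_0 .
\]

If $b=0$, this holds for all $s$, by \eqref{Wdpp}. When $\mathsf A$ has rank one, the rescalings are flat. When the rank is larger, $B$ does not hit the zero set.

If $b>0$, then $s_0$ is the last time at which $W$ has a zero, so it is determined by $W$. When $\mathsf A\ne0$, the zeros at that time form a Lebesgue null set, which $B$ misses. When $\mathsf A=0$, \eqref{Wdpp} gives $W(0,0)=0$, which is excluded.
\end{proof}

\subsection*{The last approach to the free boundary}

\begin{proposition}\label{p.flat}
There are a sequence $h\to0$, numbers $\eps_h\to0$ and stopping times $\sigma=\sigma_h$ with finitely many values, such that the following holds. On $\{\sigma<\infty\}$, we have $\sigma<\tau$ and $z=(\sigma,X_\sigma)\in\mathcal N_h$, and $w^{h,z}$ is $\eps_h$-flat in an $\cF_\sigma$-measurable direction $e$. Moreover, if $T_0$ is the first zero of
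\begin{equation}\label{R}
R_s=\sqrt2+h^{-1/2}e\cdot(B_{\sigma+hs}-B_\sigma),
\end{equation}
then, in probability,
\begin{equation}\label{approx}
1_{\sigma<\infty}\to1_D\qquad\text{and}\qquad\Big(\frac{\tau-\sigma}h-T_0\Big)1_{\sigma<\infty}\to0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: there are few visits at a given scale.} Fix $K\geq1$ and let $\Lambda>0$ be small. Call $t\in\Lambda^3\mathbb Z$ a \emph{visit} if
\[
t<\tau,\quad\operatorname{dist}(t,\Theta)\le K\Lambda,\quad\bar f(t,X_t)>c_0,\quad Z_t\le\frac\delta4,\quad1\le\frac{Y_t}{\Lambda\bar f(t,X_t)}\le2 .
\]
Let $\rho_1$ be the first visit, and let $\rho_{j+1}$ be the first visit after $\rho_j+\Lambda$.

By Lemma \ref{l.compact}, there is $b\in(0,1)$ such that, given $\cF_{\rho_j}$, we have $0<Y\le C\Lambda$ on $[\rho_j,\rho_j+b\Lambda]$ with probability at least $3/4$. The particle then survives this interval, because $Y_\tau=0$. By Doob's inequality, $Z\le\delta$ after $\rho_j$ with conditional probability at least $3/4$. Integrating \eqref{occ} over $I$ gives
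\[
\tfrac12b\Lambda\sum_j\PP(\rho_j<\infty)\le C\Lambda,\qquad\text{and so}\qquad\PP(\rho_n<\infty)\le C/n .
\]

\emph{Step 2: a visit precedes the removal.} On $D$, for small $\Lambda$, the second, third and fourth conditions in the definition of a visit hold throughout $[\tau-K\Lambda,\tau]$. By \eqref{occ} and Markov's inequality, the part of $D$ where $Y\le3\Lambda\bar f$ on this whole interval has probability at most $C/K+o(1)$.

On the rest of $D$, the ratio $Y/(\Lambda\bar f)$ passes from $3$ to $0$ within the interval. By \eqref{caloric} and the H\"older continuity of $X$, its increments over times $\Lambda^3$ are $o(1)$ there. So a visit occurs, and some $\rho_j$ lies in $[\tau-(K+1)\Lambda,\tau)$.

\emph{Step 3: a second blow-up.} Given $\eps>0$, choose $K$ and $n$ so that, on $D$ and outside an event of probability $\eps+o(1)$, this happens with $j\le n$. On $\{\rho_j<\infty\}$, consider the pair
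\[
\Big(w^{\Lambda,(\rho_j,X_{\rho_j})},\ \Lambda^{-1/2}(X_{\rho_j+\Lambda\,\cdot}-X_{\rho_j})\Big).
\]
By Lemma \ref{l.compact}, its first component approaches a fixed compact set of solutions of \eqref{global}. So, along a subsequence $\Lambda\to0$, each of these $n$ pairs converges in law to some $(W,B)$. The Brownian motion $B$ is independent of $W$, since the first component is $\cF_{\rho_j}$-measurable.

By Lemma \ref{l.hit}, we can choose one $\eta>0$ such that, for each of the $n$ limits, the following event has probability at most $\eps/n$: the time $s_0$ is finite, and the rescaling at $s_\eta$ is not $\eps/2$-flat.

Realize the convergence almost surely. If $\tau\le\rho_j+(K+1)\Lambda$ for infinitely many $\Lambda$, then $s_0\le K+1$, because $Y_\tau=0$. Also $W(s,B_s)\geq\eta$ up to $s_\eta$, so the particle is alive near $\rho_j+\Lambda s_\eta$.

Set $h=\eta\Lambda$. We have shown that, on $D$ and outside an event of probability $2\eps+o(1)$, there is $t\in h^3\mathbb Z\cap[\tau-(K+1)h/\eta,\tau)$ such that $w^{h,(t,X_t)}$ is $\eps$-flat. As $h\to0$, this time also satisfies $(t,X_t)\in\mathcal N_h$ and $Z_t\le\eps$, outside an event of vanishing probability.

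Now let $\eps=\eps_h\to0$ along a diagonal sequence. Define $\sigma$ as the first $t\in h^3\mathbb Z$ such that $t<\tau$, $(t,X_t)\in\mathcal N_h$, $Z_t\le\eps_h$ and $w^{h,(t,X_t)}$ is $\eps_h$-flat. Then $\PP(D,\sigma=\infty)\to0$.

\emph{Step 4: the particle leaves at the first zero.} Given $\cF_\sigma$, the process \eqref{R} is a Brownian motion. Flatness gives, in probability and uniformly for bounded $s$,
\[
q(R_s)-o(1)\le\frac{Y_{\sigma+hs}}{h\bar f(z)}\le\tfrac12R_s^2+o(1).
\]
Since $Y_\tau=0$, the lower bound implies $(\tau-\sigma)/h\ge T_0-o(1)$.

Suppose that $\PP(\sigma<\infty,\ \tau\ge\sigma+h(T_0+b))\ge p$ along a subsequence, for some $b,p>0$. The local time of $R$ at $0$ over $[T_0,T_0+b]$ is positive. So there is $b'>0$ such that, for all small $\eta$ and outside an event of probability $p/4$, the process $R$ spends time at least $b'\sqrt\eta$ in $[-\sqrt\eta,\sqrt\eta]$ during this interval. Outside an event of vanishing probability, we have $Y\le C\eta h$ at those times, and $Z\le\delta$ by Doob's inequality. Then \eqref{occ} gives $\frac p2b'\sqrt\eta\,h\le C\eta h$, which is false for small $\eta$.

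This proves the second limit in \eqref{approx}. It follows that, on $\{\sigma<\infty\}$, the point $(\tau,X_\tau)$ is asymptotically in the closed set $\{t\in\Theta,\ \bar f\ge c_0\}$. Since $\mu(\bar f=c_0)=0$, the first limit follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.structure}]
In view of Lemma \ref{l.first}, only the singularity remains. By Proposition \ref{p.flat} and Fatou's lemma, a.s.\ on $D$ there is $K$ such that $\tau-\sigma\le Kh$ and $|X_\tau-X_\sigma|\le K\sqrt h$ for infinitely many $h$. By flatness, $w>0$ on $[\sigma,\sigma+h]\times\{|x-X_\sigma|\le\sqrt h\}$. So $(\tau,X_\tau)$ belongs to $\{w=0\}$, but it is not a density point of this set with respect to parabolic cylinders. Such points form a Lebesgue null set.
\end{proof}

\subsection*{The proof of Theorem \ref{t.limit}}
We first show that $\sigma$ is equidistributed at scale $h$.

\begin{lemma}\label{l.wiener}
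Along a subsequence, for a.e.\ $t$, the measures $h^{-1}\Law\big((\frac{t-\sigma}h,X_\sigma);\sigma<\infty\big)$ converge vaguely to $ds\otimes\hat\mu_t$. Moreover, for all $K,b>0$,
\begin{equation}\label{smallerr}
\PP\big(|t-\sigma|\le Kh,\ |\tau-\sigma-hT_0|>bh\big)=o(h).
\end{equation}
\end{lemma}

\begin{proof}
The integral in $t$ of the left side of \eqref{smallerr} is $o(h)$, by \eqref{approx}. This gives \eqref{smallerr} along a subsequence.

Fix $\varphi\in C(\T^d)$ and set $\mathcal T_h\chi(t)=h^{-1}\E[\chi(\frac{t-\sigma}h)\varphi(X_\sigma);\sigma<\infty]$. These operators are uniformly bounded on $L^1(\R)$. Let $\pi$ be the density of $T_0$. By \eqref{approx} and the continuity of translations in $L^1$,
\[
\mathcal T_h(\chi*\pi)(t)=h^{-1}\E\Big[\chi\Big(\frac{t-\tau}h\Big)\varphi(X_\tau);D\Big]+o(1)\ \longrightarrow\ \Big(\int\chi\Big)\int\varphi\,d\hat\mu_t\qquad\text{in }L^1(dt).
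\]
The Fourier transform $e^{-\sqrt{2i\xi}}$ of $\pi$ has no zero. By Wiener's theorem, the functions $\chi*\pi$ are dense in $L^1$. Hence $\mathcal T_h\chi\to(\int\chi)\int\varphi\,d\hat\mu_t$ for every $\chi\in L^1$. We conclude by a diagonal extraction over countably many $\chi$ and $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.limit}]
Fix $t\in\Theta$ as in Lemma \ref{l.wiener}. By homogeneity and approximation, we may assume that $\zeta$ takes finitely many values in $(0,1)$ and is continuous $\hat\mu_t$-a.e. Fix $s_1,s_2\geq1$. On $\cE=\{t-s_1h\le\sigma<t\}$, put
\[
s=(t-\sigma)/h,\qquad\lambda=\zeta(X_\sigma).
\]

On $\cE$, we change the strategy from time $\sigma$ on. The particle uses the waiting drift and is removed at $\sigma+h\theta_{s,\lambda}$, where the rule $\theta_{s,\lambda}$ is applied to the process \eqref{R}. If this has not happened before $t+s_2h$, the particle follows from that time an $h^2$-optimal strategy for $w$. We estimate the terms of \eqref{second}, letting first $h\to0$, then $s_2\to\infty$, and then $s_1\to\infty$.

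\emph{The linear term.} For the original strategy we use Lemma \ref{l.contact} and $Y_\sigma=hf_t(X_\sigma)+o(h)$. For the competitor we use Lemma \ref{l.wait} and the lower bound in the definition of flatness. With \eqref{loss}, we get on $\cE$
\[
\E[\ell'-\ell\,|\,\cF_\sigma]\le hf_t(X_\sigma)\big(\lambda p_\lambda(s)-v_\lambda(s,\sqrt2)\big)+o(h).
\]
By Lemma \ref{l.wiener} and \eqref{totals}, the upper limit of $h^{-2}\E[\ell'-\ell]$ is therefore at most
\begin{equation}\label{lin}
\frac1{2\gamma}\int f_t\zeta^2\,d\hat\mu_t .
\end{equation}

\emph{The remainder.} In the window $[t-s_1h,t+s_2h]$ we have $n=O(h)$, and the window has $(\omega+\bar\mu')$-measure $O(h)$. After it, $n\le C(s_1)hs_2^{-1/2}+o(h)$, by \eqref{smallerr} and the tail of Brownian hitting times. So the remainder, divided by $h^2$, vanishes in the limit.

\emph{The quadratic term.} Write $Q$ as an expectation over two independent copies. The particles that outlive the window contribute at most $C(s_1)h^2s_2^{-1/2}+o(h^2)$. The others move by at most $h^{1/4}$ during the window, outside an event of probability $o(h)$. So, up to negligible terms,
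\[
Q=\E\tilde\E\Big[1_\cE1_{\tilde\cE}\,k_t(X_\sigma,\tilde X_{\tilde\sigma})\big(1_{\tau'\le\tilde\tau'}-1_{\tau'\le\tilde\tau}-1_{\tau\le\tilde\tau'}+1_{\tau\le\tilde\tau}\big)\Big],
\]
with $\tau'=\sigma+h\theta_{s,\lambda}$. Since $T_0$ has a bounded density, \eqref{smallerr} allows us to replace $\tau$ by $\sigma+hT_0$ in both copies. Define
\[
\nu_\lambda=\int_0^{s_1}\big(\Law(\theta_{s,\lambda}-s)-\Law(T_0-s)\big)ds,\qquad\Pi(\lambda,\lambda')=(\nu_\lambda\otimes\nu_{\lambda'})\{(s,s'):s\le s'\}.
\]
Lemma \ref{l.wiener} and the continuity in $s$ noted after \eqref{loss} give, as $h\to0$ and then $s_2\to\infty$,
\[
h^{-2}Q\to\iint k_t(x,y)\,\Pi(\zeta(x),\zeta(y))\,\hat\mu_t(dx)\hat\mu_t(dy).
\]
The signed measure $\nu_\lambda$ has total mass zero and no negative atom. Hence
\[
\Pi(\lambda,\lambda')+\Pi(\lambda',\lambda)=\sum_s\nu_\lambda(\{s\})\nu_{\lambda'}(\{s\})\ge\int_0^{s_1}p_\lambda\,ds\int_0^{s_1}p_{\lambda'}\,ds .
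\]
If $\zeta$ is constant or $k_t$ is symmetric, we may replace $\Pi$ by its symmetric part. By \eqref{totals}, the lower limit of $h^{-2}Q$ is then at least
\[
\frac1{2\gamma^2}\iint k_t(x,y)\zeta(x)\zeta(y)\,\hat\mu_t(dx)\hat\mu_t(dy).
\]
By \eqref{second}, this does not exceed \eqref{lin}, which is \eqref{limit} for $\hat\mu_t$.
\end{proof}

\section{The threshold}\label{s.threshold}

In this section we assume \eqref{model} and \eqref{AC}. The symbols $w$, $\alpha$, $m$ and $\mu_t$ refer to the classical solution. The main step is a lower bound on the price of small jumps.

\begin{proposition}\label{p.price}
For each $\eps>0$ there is $\eta>0$ with the following property. Every admissible triple with initial measure $m_0'\le m_0$ and jumps $a_t\le\eta$ satisfies
\[
J^0-\int u(0,\cdot)\,dm_0'\ \ge\ \frac\gamma2\sum_t\frac{a_t^2}{A(t)+\eps}.
\]
\end{proposition}

\begin{proof}
We may assume that $\eps$ is small. Here $C$ is independent of $\eps$, and $\cL=\partial_t+\Delta+\alpha\cdot D$. Take finitely many dates $t_i\in[0,T]$ and rebates $\lambda_i\ge0$, and let $\Sigma=\sum\lambda_i^2$.

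For small $\Sigma$, we will construct $V\ge0$ with $\|V\|_\infty\to0$ as $\Sigma\to0$. It is Lipschitz in $x$, locally $W^{1,2}_p$ between dates, and satisfies $V(t_i-)=V(t_i)\ge V(t_i+)$ and
\begin{equation}\label{V}
\cL V\le f1_{\Omega^c},\qquad(w+V)(t_i)\ge(1-\eps)\lambda_i,\qquad\int V(0)\,dm_0\le\sum_i\frac{A(t_i)+C\eps}{2\gamma}\lambda_i^2 .
\end{equation}

\emph{Step 1: \eqref{V} suffices.} Let $C_H$ bound $D^2_{pp}H$, and set $\phi=u-C_H^{-1}\log(1+C_HV)$. Since $-\partial_tu-\Delta u+H(x,Du)=-f1_{\Omega^c}$, we have
\[
-\partial_t\phi-\Delta\phi+H(x,D\phi)\le-f1_{\Omega^c}+\frac{\cL V}{1+C_HV}\le0 .
\]
The jumps of $\phi$ in time are upward. Also $\phi\le\psi$ and $\phi(T)\le g$, and $\phi(t_i)\le\psi-(1-2\eps)\lambda_i$ for small $\Sigma$. It\^o's formula along the strategy of Lemma \ref{l.rep} gives
\[
J^0-\int u(0)\,dm_0'\ge(1-2\eps)\sum_i\lambda_ia_{t_i}-\int V(0)\,dm_0 .
\]
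Choose $\lambda_i=(1-2\eps)\gamma a_{t_i}/(A(t_i)+C\eps)$, so that $\Sigma\le C_\eps\eta$. The result follows on exhausting the jump times and renaming $\eps$.

\emph{Step 2: localization in space.} Choose a finite smooth partition of unity $(\chi_l)$ on $\T^d$ and constants $f_l>0$ such that $(1-3\eps)f\le f_l\le(1-2\eps)f$ on the support of $\chi_l$, near $\{r\le0\}$.

For small $r_0$, choose smooth weights $\xi_l(t,x)\ge0$ as follows. On $\{0\le r\le r_0\}$, they solve the equation along normals
\begin{equation}\label{transport}
2D\xi_l\cdot Dr+\xi_l\,\cL r=0,\qquad\xi_l=\chi_l\ \text{ on }\{r=0\}.
\end{equation}
They are cut off to $0$ for $r\ge2r_0$, and interpolated to $\chi_l$ for $r\le-r_0$. As $r_0\to0$, we have $\xi_l\le\chi_l+o(1)$ everywhere and $\xi_l=\chi_l+o(1)$ on $\{r\le r_0\}$.

Near the free boundary, $w=fq(r)(1+o(1))$ and $m=|Dm|r+o(r)$ in $\Omega$. So we can fix $r_0$ such that
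\begin{equation}\label{weights}
\sum_l\xi_l\ge1-\eps,\qquad\sum_lf_l\xi_l\le(1-\eps)f,\qquad w\ge(1-\eps)fq(r)\qquad\text{on }\{r\le r_0\},
\end{equation}
and, for all $t$,
\begin{equation}\label{coarea}
\sum_l\frac1{f_l}\sup_{0<b\le2r_0}\frac1b\int_{\{r(t,\cdot)=b\}}\xi_l\,m\,dS\le A(t)+C\eps .
\end{equation}

\emph{Step 3: localization in time.} Let $(\vartheta_j)$ be a piecewise linear partition of unity in time, with plateaus of length $(1-\eps)\delta$ separated by transitions of length $\eps\delta$. By averaging, we can translate it so that the dates in the transitions contribute at most $\eps\Sigma$ to $\Sigma$.

Let $\Sigma_j$ be the sum of $\lambda_i^2$ over the dates in the support of $\vartheta_j$. Let $v_{lj}$ be the gain of Section \ref{s.line} for these dates and the rebates $\lambda_i/f_l$. Set
\[
V_1(t,x)=\sum_{l,j}f_l\,\xi_l(t,x)\,\vartheta_j(t)\,v_{lj}(t,r(t,x)).
\]
On $\{r\le r_0\}$, \eqref{weights} gives
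\[
V_1(t_i)\ge\sum_l\xi_l\big(\lambda_i-f_lq(r)\big)\ge(1-\eps)\lambda_i-w.
\]
Elsewhere $w\ge\lambda_i$ for small $\Sigma$. This is the second condition in \eqref{V}.

With $v=v_{lj}$, we compute
\[
\cL V_1=\sum_{l,j}f_l\Big[\vartheta_j\xi_l\big(v_t+|Dr|^2v_{rr}\big)+\vartheta_j\big(2D\xi_l\cdot Dr+\xi_l\cL r\big)v_r+\big(\vartheta_j\cL\xi_l+\vartheta_j'\xi_l\big)v\Big].
\]
By \eqref{vprop} and \eqref{weights}, $\cL V_1\le(1-\eps)f+C_{\eps,\delta}\Sigma^{1/4}$ in $\Omega^c$.

In $\Omega$, the first term vanishes. By \eqref{transport}, the second vanishes unless $r_0\le r\le2r_0$. For small $\Sigma$, the function $v_{lj}$ is caloric across the dates in $\{r>r_0/2\}$. Interior estimates and Proposition \ref{p.subadd} then give $|\partial_rv_{lj}|\le C_\eps\Sigma_j$ on $[r_0,2r_0]$. Hence, in $\Omega$,
\[
\cL V_1\le\mathrm{err}:=\sum_{l,j}\Big[f_l\xi_l(\vartheta_j')_+v_{lj}+C_\eps\vartheta_j\big(v_{lj}1_{r\le2r_0}+\Sigma_j\big)\Big],
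\]
where $C_\eps$ does not depend on $\delta$.

The coarea formula, \eqref{coarea} and the first bound of Proposition \ref{p.subadd} give, at each time $t$,
\[
\sum_lf_l\int\xi_lv_{lj}\,m\,dx\le\frac{A(t)+C\eps}{2\gamma}\Sigma_j,\qquad\int_{\{r\le2r_0\}}v_{lj}\,m\,dx\le C_\eps\Sigma_j .
\]
Note that $\vartheta_j(0)+\int_0^T(\vartheta_j')_+\le1$ and $\int\vartheta_j\le\delta$. Since $A$ is continuous, we can fix $\delta$ so small that
\begin{equation}\label{budget}
\int V_1(0)\,dm_0+\iint_\Omega\mathrm{err}\;m\le\sum_i\frac{A(t_i)+C\eps}{2\gamma}\lambda_i^2 .
\end{equation}
The second bound of Proposition \ref{p.subadd} gives $\iint_\Omega\mathrm{err}\le C_{\eps,\delta}\Sigma$. We also have $\|\mathrm{err}\|_\infty\le C_{\eps,\delta}\Sigma^{1/2}$.

\emph{Step 4: a corrector.} Let $V_2\ge0$ solve, on the whole torus,
\[
\cL V_2-M1_{\Omega^c}V_2=-\mathrm{err}\,1_\Omega,\qquad V_2(T)=0 .
\]
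Then $\|V_2\|_\infty\le T\|\mathrm{err}\|_\infty$ and $\int V_2(0)\,dm_0=\iint_\Omega\mathrm{err}\;m^M$. Here $m^M$ is the density of the diffusion with drift $\alpha$, started from $m_0$ and killed at rate $M$ in $\Omega^c$.

By the Feynman--Kac formula, $m^M\downarrow m$ pointwise as $M\to\infty$. The convergence is uniform by Dini's theorem. So we can fix $M$, independently of the rebates, such that $\iint_\Omega\mathrm{err}\,(m^M-m)\le\eps\Sigma$.

Let $V=V_1+V_2$. The third condition in \eqref{V} follows from \eqref{budget}. Finally, $\cL V\le0$ in $\Omega$, while in $\Omega^c$ we have $\cL V\le(1-\eps)f+C_{\eps,\delta,M}\Sigma^{1/4}\le f$ for small $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.converse}]
Part (i) follows from \eqref{split} and Proposition \ref{p.price}, with $\eps$ such that $\kappa(\max A+\eps)<\gamma$.

For (ii), suppose that the classical triple minimizes $J$ among the triples with jumps at most $\eta$. The proof of Theorem \ref{t.limit} still applies to it, because each use of the minimality of $J$ needs only a modification on an event of small probability. In Lemma \ref{l.occ}, one modifies a subevent of probability $\min(p,\eta)$, which changes only the constant. With $\zeta=1/f$ on the free boundary, \eqref{limit} gives $\kappa A(t)\le\gamma$ for a.e.\ $t$. Since $A$ is continuous, this is a contradiction.

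By \eqref{split}, a triple without jumps costs at least as much as the classical one. Hence it is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.example}]
Take $x_1\in[-\frac12,\frac12]$. Let $r=r(x_1)$ be a smoothing of $\frac14-|x_1|$ which has the same sign, is $1$-Lipschitz, and is unchanged near its zeros. Let $w=w(x_1)$ vanish on $\{r\le0\}$, be smooth and positive on $\{r>0\}$, and equal $q(r)$ near $\{r=0\}$. Let $f$ be smooth, equal to $w''+(w')^2$ on $\{r>0\}$, and positive on $\{r\le0\}$. Set
\[
L=\tfrac14|a|^2+f(x),\qquad\psi=0,\qquad g=-w .
\]
Then $u=-w$, and $f=1$ on $\{r=0\}$. For every $\kappa\ge0$, these data satisfy the assumptions of \cite{CJS}. So minimizers exist \cite[Proposition 4.6]{CJS}, and the $N$-particle values converge to $\min J$ \cite[Theorems 1.1 and 1.3]{CJS}.

Consider initial densities $\frac12r_+\chi(r)$, where the smooth cutoff $0\le\chi\le1$ equals $1$ near $0$ and is supported where $w=q(r)$. They satisfy \eqref{AC} with $A(0)=1$. We make the following choices in order.
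\begin{itemize}
\item Fix one such density, and choose $T$ so that $A\le1+\eps$.
\item Shrink the cutoff, which decreases $A$, until $A(T)\le\gamma/2$.
\item Let $\eta$ be given by Proposition \ref{p.price} for this density.
\item Shrink the cutoff again to obtain $m_0$ with $|m_0|\le\eta$.
\end{itemize}
All jumps of all triples starting from $m_0$ are then at most $\eta$. Therefore
\[
J^0-\min J^0\ge\frac{\kappa_1}2\sum_ta_t^2,\qquad\kappa_1=\frac\gamma{1+2\eps}>\gamma-\eps .
\]
By \eqref{split}, for $\kappa<\kappa_1$ the classical triple is a minimizer, and no minimizer jumps. For this triple and $\kappa=\gamma-\eps$, the ratio $\kappa|\mu_t|^2/\int f\,d\mu_t$ tends to $\gamma-\eps$ as $t\to0$. Since $\eps$ is arbitrary, the constant in Theorem \ref{t.limit} is optimal.

Now let $\gamma<\kappa\le1$, and consider a triple with no jump in $(0,T)$. Let $n$ be the measure it removes at time $0$. Since $m_0(w\le\lambda)\le\lambda$ for all $\lambda$, we have $\int w\,dn\ge a_0^2/2$. Apply Proposition \ref{p.price} to the remaining flow, which starts from $m_0-n$. As $A(T)+\eps\le\gamma$, we get
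\[
J^0-\min J^0\ge\int w\,dn+\tfrac12a_T^2\ge\tfrac12(a_0^2+a_T^2).
\]
By \eqref{split}, this triple costs at least as much as the classical one, which is not a minimizer by Theorem \ref{t.converse}(ii). So every minimizer jumps in $(0,T)$.

Finally, let $\Phi(\kappa)=\min J+\frac\kappa2|m_0|^2$. We have shown that $\Phi$ is constant on $[0,\kappa_1]$, and that $\Phi(\kappa)<\Phi(0)$ for $\kappa>\gamma$. Identity \eqref{split} holds pathwise for the particle system. Let $\Sigma_N$ be the expected sum of the squared jumps of the empirical mass, so that $b_N^2\le\Sigma_N\le b_N$. Using the controls that are $o(1)$-optimal for $\kappa$ in the problem with parameter $\kappa'$ gives
\[
\Phi(\kappa')\le\Phi(\kappa)-\frac{\kappa'-\kappa}2\,\Sigma_N+o(1).
\]
If $\kappa\le\gamma-\eps$, the choice $\kappa'=\kappa_1$ yields $\Sigma_N\to0$. If $\kappa>\gamma$, the choice $\kappa'=0$ yields $\liminf\Sigma_N>0$.
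\end{proof}

\appendix
\section{A gradient bound}

\begin{lemma}\label{l.modica}
The class $\mathcal C$ is invariant under $S_s$.
\end{lemma}

\begin{proof}
Let $\phi\in\mathcal C$, and view $\theta$ as a stopping time of $R-R_0$. Then $S_s\phi$ is a supremum of convex non-decreasing functions of $r$. Also $q\le S_s\phi\le q+\sup(\phi-q)$. It remains to prove the Lipschitz bound.

Define $q_\eps$ by $q_\eps''(r)=(1+e^{-r/\eps})^{-1}$ and $q_\eps(-\infty)=q_\eps'(-\infty)=0$. Then $q_\eps\to q$ uniformly. The function $\beta_\eps=q_\eps''\circ q_\eps^{-1}=\beta_1(\cdot/\eps^2)$ increases from $0$ to $1$. The function $b=q_\eps''/q_\eps'$ is bounded, with bounded derivatives. Solve
\[
y_s=y_{rr}+b(y)(y_r^2-1),\qquad y(0,\cdot)=\sqrt{2\phi}.
\]
The derivative $p=y_r$ satisfies $p_s=p_{rr}+2b(y)pp_r+b'(y)p(p^2-1)$. The constants $0$ and $1$ solve this equation, so $0\le y_r\le1$ by the maximum principle.

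Now $W_\eps=q_\eps(y)$ solves $\partial_sW_\eps=\partial_r^2W_\eps-\beta_\eps(W_\eps)$, which is a standard penalization of the obstacle problem. Hence $W_\eps\to S_s\phi$. It follows that $\sqrt{2S_s\phi}$ is the limit of the $1$-Lipschitz functions $y_+$.
\end{proof}

\end{document}
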